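# Lazy Updates for Spectral Regularizers and Matrix Preconditioners at the Speed of Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives lazy updates for matrix-valued linear models under every convex spectral regularizer, including the nuclear norm and the matrix elastic net. Suppose there are $d$ features, $m$ outputs, and $p\ge1$ nonzero features per example. We reproduce stochastic forward backward splitting, with a full proximal step after each example, in amortized time $\tilde O(p\,m^{\omega-1+\gamma})$ per example. Here $\omega<2.372$ is the exponent of matrix multiplication and $\gamma>0$ is arbitrary. Updating a singular value decomposition costs $\tilde O(dm)$ per example. The new algorithm is deterministic and assumes nothing about ranks or spectral gaps. Its bit complexity is polylogarithmic in $d$ and in the inverse accuracy. The bound holds for squared and sampled losses with any stable learning rates, and for all smooth convex losses once the learning rate has decayed sufficiently. The exponent $\omega-1$ is optimal. The same technique runs full-matrix AdaGrad, matrix multiplicative weights, Shampoo and Muon on linear models, at batch size one, in subquadratic time per example.

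## 1 Introduction

In multi-task learning, multilabel classification and collaborative filtering, the parameters of a linear model form a matrix. The usual prior belief is that this matrix is close to low rank, and the usual regularizers penalize its singular values. An example contributes a gradient of rank one, supported on the rows of its nonzero features. A proximal step for the regularizer, however, depends on a singular value decomposition (SVD) of the whole model and changes every row.

Lipton and Elkan (2015) removed the corresponding obstacle for the elastic net. They postpone the regularization of a weight until the weight is needed, and then recover the missed steps from cached partial products. This works because an idle weight evolves independently of the others. Under a spectral penalty, an idle row is multiplied at each step by a dense matrix that depends on all the rows, and these matrices do not commute.

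We show that partial products can be cached nevertheless. A rank-one update moves eigenvalues to interlacing positions, so the resulting change of eigenbasis has off-diagonal blocks of very low numerical rank. A proximal step may then move the singular values far and nonlinearly, but *it never reorders them*. Successive changes of basis therefore share one block structure, in which ranks essentially add under multiplication. A dynamic program uses this structure to bring many upcoming examples current at once.

To our knowledge, no earlier method runs these iterations on a general $m\times m$ model in time $m^{2-\Omega(1)}$ per example. We obtain $\tilde O(m^{1.372})$, and for sparse data the number of features enters only through logarithms (Theorems 2 and 3). The method extends to optimizers that precondition with a matrix function (Theorem 4). Any better exponent would give a faster algorithm for matrix multiplication (Theorem 5).

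The algorithm reads $O(m)$ examples ahead. This costs nothing in stochastic training, where examples are drawn independently of the model. Their gradients are not known ahead.

## 2 Background and Definitions

The model is $W\in\mathbb R^{d\times m}$. We assume $d\ge m$, adding absent features if necessary. Training uses examples $x_1,\dots,x_T\in\mathbb R^d$, where $T\ge m$, with $p$ nonzero entries on average. Put
$$\bar p=1+\min(p,\,d/m).$$
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. *Sorted* means nondecreasing.

### 2.1 Spectral Regularization

Let $\rho:\mathbb R^m\to(-\infty,\infty]$ be closed, proper, convex, and invariant under permutations and sign changes. Its *spectral regularizer* is $R(W)=\rho(\sigma(W))$, where $\sigma(W)$ lists the sorted singular values. The $\ell_1$ norm gives the nuclear norm, and $\ell_1+\ell_2^2$ gives the matrix elastic net. Schatten norms, Ky Fan norms and the indicators of their balls are further examples. Write
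$$\operatorname{prox}_{\eta R}(W)=\operatorname{argmin}_{W'}\ \tfrac12\|W'-W\|_F^2+\eta R(W').$$
The next lemma is standard (see Lewis, 1995).

**Lemma 1.** *Let $\sigma\ge0$ be sorted and $\pi=\operatorname{prox}_{\eta\rho}(\sigma)$. Then $\pi$ is sorted and $0\le\pi\le\sigma$. If $U$ has orthonormal columns and $V$ is orthogonal, then $\operatorname{prox}_{\eta R}(U\operatorname{diag}(\sigma)V^\top)=U\operatorname{diag}(\pi)V^\top$.*

*Proof.* Negating a negative entry of $\pi$, or exchanging an inverted pair, preserves $\rho$ and does not increase the distance to $\sigma$. The minimizer is unique, so there is no such entry or pair. Since $\rho$ is even and convex in each coordinate, lowering an entry $\pi_i>\sigma_i$ to $\sigma_i$ would improve the objective. The last claim follows from $\|W'-W\|_F\ge\|\sigma(W')-\sigma(W)\|$. ∎

### 2.2 Forward Backward Splitting

Example $t$ has loss $L_t(W)=\ell_t(W^\top x_t)$, where $\ell_t$ is convex and $\nabla\ell_t$ is $\kappa_t$-Lipschitz. Forward backward splitting (FoBoS; Duchi and Singer, 2009) starts at $W_0=0$ and sets
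$$W_t=\operatorname{prox}_{\eta_tR}\big(W_{t-1}-\eta_t\nabla L_t(W_{t-1})\big).\tag{1}$$
We assume the usual stability condition $\theta_t:=\eta_t\kappa_t\|x_t\|^2\le2$. The gradient step and the proximal step are then both nonexpansive in $\|\cdot\|_F$ (Bauschke and Combettes, 2011).

Call a loss *simple* if
$$\ell_t(h)=\tfrac{\alpha_t}{2}\|h\|^2+\varphi_t(Y_t^\top h),$$
where $\alpha_t\ge0$, the function $\varphi_t$ is smooth and convex, and $Y_t$ has a constant number $q$ of columns. The *score* of the example is $Y_t^\top W_{t-1}^\top x_t$. Squared error on all $m$ outputs is simple. So are logistic loss on one task, pairwise ranking losses, losses on $q$ sampled labels, and smooth losses for bilinear models and matrix completion.

### 2.3 Cost Model

Time means bit operations on a random access machine. A *$\beta$-bit number* is a multiple of $2^{-\beta}$ of magnitude at most $2^\beta$.

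Let $\varepsilon$ be the target accuracy. Choose $b$ so that the data and hyperparameters are $b$-bit numbers, and so that $2^b$ bounds $d$, $T$, $1/\varepsilon$, the Lipschitz constants of $\nabla\ell_t$ and $\nabla\varphi_t$, and their norms at zero. Fix $\gamma>0$. The notation $\tilde O$ hides a polynomial in $b$, which may depend on $\gamma$.

We assume that $\nabla\ell_t$, $\nabla\varphi_t$ and the vector map $\operatorname{prox}_{\eta\rho}$ can be evaluated to $O(b)$ bits in time $\tilde O(m)$. If they cost more, add the cost of $\tilde O(T)$ evaluations.

Let $\omega\ge2$ be any constant such that two $n\times n$ matrices of $\beta$-bit integers can be multiplied in time $n^\omega\operatorname{poly}(\beta+\log n)$. Every number above the algebraic exponent qualifies, so we may take $\omega=2.3714$ (Alman et al., 2025). A recent preprint bounds the algebraic exponent by $9/4$ (OpenAI, 2026), which would make our exponent $5/4+\gamma$. We do not rely on it.

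The working precision is $B=c_0b$ for a large constant $c_0$, and $\xi=2^{-B}$. We write $O_*(u)$ for a quantity of norm at most $2^{cb}u$, where **$c$ does not depend on $c_0$**. Thus $O_*(\xi)$ and $O_*(\sqrt\xi)$ can be made smaller than $\varepsilon$ by choosing $c_0$ last.

## 3 Lazy Updates

We hold the model as $W=SF^\top$, where $F$ is orthogonal and $S^\top S=\operatorname{diag}(\lambda)$ with $\lambda$ sorted. Algorithm 1 is iteration (1) in these coordinates.

> **Algorithm 1: Lazy spectral updates for simple losses**
>
> Start with $S=0$, $F=I$, $\lambda=0$. For $t=1,\dots,T$:
>
> 1. $h\gets S^\top x_t$ and $Y\gets F^\top Y_t$. Report the score $Y^\top h$.
> 2. $g\gets-\eta_t\big(\alpha_th+Y\,\nabla\varphi_t(Y^\top h)\big)$.
> 3. Factor $\operatorname{diag}(\lambda)+hg^\top+gh^\top+\|x_t\|^2gg^\top=Q\operatorname{diag}(\mu)Q^\top$, with $Q$ orthogonal and $\mu$ sorted.
> 4. $\sigma\gets\sqrt{[\mu]_+}$, $\ \pi\gets\operatorname{prox}_{\eta_t\rho}(\sigma)$, $\ C\gets\operatorname{diag}(\pi_i/\sigma_i)$, with $0/0=0$.
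> 5. $S\gets(S+x_tg^\top)QC$, $\ F\gets FQ$, $\ \lambda_i\gets\pi_i^2$.
>
> Return $SF^\top$.

The matrix in line 3 is the Gram matrix of $S+x_tg^\top$. Hence $(S+x_tg^\top)Q$ has orthogonal columns of lengths $\sigma_i$. By Lemma 1, multiplying it by $C$ performs the proximal step.

We will carry out lines 2–4 in time $\tilde O(m)$, producing $Q$ in compressed form. The matrix products in line 5 are only recorded. The main task is to answer the queries in line 1 without performing those products.

## 4 Prior Work

Delayed regularization is due to Carpenter (2008), Langford et al. (2009), and Duchi and Singer (2009). Lipton and Elkan (2015) introduced the partial-product scheme for the elastic net with varying learning rates. For unregularized output layers with sparse targets, Vincent et al. (2015) maintain a factored weight matrix together with its Gram matrix. Their cost is independent of the large dimension and quadratic in the small one. Algorithm 1 uses the same kind of bookkeeping.

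Stochastic methods for spectral penalties commonly use incremental SVDs (Brand, 2006). They are fast when the rank is truncated (Avron et al., 2012) or stays small (Garber, 2020). Fast matrix preconditioners commonly use sketches, which change the iteration (see Yang et al., 2026). We keep the iteration and allow full rank.

The rank-one eigenvalue update goes back to Bunch et al. (1978). Gu and Eisenstat (1995) accelerated it with the fast multipole method, which underlies the $\tilde O(dm)$ bound for updating an SVD. Sobczyk (2024) analyzes their method in exact arithmetic. The low-rank blocks of the resulting eigenvector matrices are exploited by static eigensolvers (Li et al., 2015; Vogel et al., 2016). Lemma 5 is a bit-complexity version of these ideas. Lemmas 2 and 3 are versions of hierarchical matrix arithmetic (Hackbusch, 1999), which Pernet (2016) combined with fast multiplication.

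Look-ahead allows a matrix inverse to be maintained in time $O(n^{\omega-1})$ per update (Sankowski and Mucha, 2010; van den Brand et al., 2019). Van den Brand et al. (2026) maintain a Frobenius form, using the fact that $k$ updates produce a change of basis of displacement rank $O(k)$. These arguments require the matrix to change by low rank. A single proximal step can change it by full rank. Our contribution is a structure that survives such steps, together with the lazy training algorithms built on it.

## 5 Lazy Updating for Structured Products

### 5.1 Hierarchical Forms

Fix a binary tree of depth $\Delta=O(\log N)$ with leaves $1,\dots,N$. Identify each node with its set of leaves, and write $\bar K$ for the sibling of $K$. An *$r$-form* of $M\in\mathbb R^{N\times N}$ consists of the diagonal of $M$ and, for each non-root node $K$, a factorization
$$M[K,\bar K]=G_KH_K^\top$$
in which both factors have $r$ columns. Its *height* is the largest norm of any of these columns. Transposition, diagonal scaling and restriction to a subtree all preserve $r$-forms.

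**Lemma 2.** *An $r$-form can be multiplied exactly by an $N\times r$ matrix in time $Nr^{\omega-1}\operatorname{poly}(\beta+\log(Nr))$, if all entries have $\beta$ bits.*

*Proof.* Consider a pair of siblings with $n$ leaves in total. If $n\ge r$, apply $H_K^\top$ and then $G_K$, using $O(n/r)$ square products of order $r$. If $n<r$, form $G_KH_K^\top$ and then apply it, using $O(r/n)$ square products of order $n$. Up to the polynomial factor, either case costs $O(nr^{\omega-1})$. The values of $n$ sum to at most $N\Delta$. ∎

**Lemma 3.** *Given $r$-forms of $M_1,\dots,M_k$ with $\beta$-bit entries and height at most $a$, we can compute an exact $k\Delta r$-form of $M_1\cdots M_k$ in time $Nr^{\omega-1}\operatorname{poly}(k+\beta+\log(Nr))$. Its height is at most $a\prod_i\max(1,\|M_i\|)$.*

*Proof.* Multiply from left to right. Let $P$ be the product so far, with factors $G'_K,H'_K$, and let $M$ be the next matrix, with factors $G_K,H_K$.

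Let $I$ and $J$ be siblings. The complement of $J$ is partitioned by the nodes $K$ with $J\subseteq\bar K$, and there are at most $\Delta$ of these. Therefore
$$(PM)[I,J]=G'_I\big(M[J,J]^\top H'_I\big)^\top+\sum_{K:\,J\subseteq\bar K}\big(P[I,K]\,G_K\big)\,H_K[J]^\top,$$
where $H_K[J]$ denotes the rows indexed by $J$. Similarly,
$$(PM)_{ii}=P_{ii}M_{ii}+\sum_{K:\,i\in\bar K}\big(P[i,K]\,G_K\big)H_K[i]^\top.$$

The number of columns grows by at most $\Delta r$. Each new column is obtained from a column for $P$ by a map of norm at most $\max(1,\|M\|)$, or from a column for $M$ by a map of norm at most $\max(1,\|P\|)$. This proves the height bound by induction. After $j$ matrices, all entries are multiples of $2^{-2j\beta}$.

It suffices to compute $M[J,J]^\top H'_I$ once for each $J$, and $P[K\cup\bar K,K]\,G_K$ once for each $K$. Lemma 2 does this on subtrees of total size $O(N\Delta)$. ∎

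### 5.2 Caching Partial Products

Call a sequence $M_1,M_2,\dots$ *admissible* if

- the matrices are given as $\operatorname{poly}(B)$-forms on a common tree, with $O(B)$-bit entries, and
- $\prod_t\max(1,\|M_t\|)=O(1)$.

In this section, input vectors have $O(B)$-bit entries, and all dimensions and horizons are at most $2^{O(B)}$.

**Lemma 4.** *Let $v_1,\dots,v_N\in\mathbb R^N$ be known, and let an admissible sequence $M_1,\dots,M_N$ arrive one matrix at a time. In total time $\tilde O(N^{\omega+\gamma})$ we can report each $(M_1\cdots M_{t-1})^\top v_t$ before $M_t$ arrives, and finally report $M_1\cdots M_N$. All outputs have any prescribed accuracy $2^{-O(B)}$.*

*Proof.* Fix a constant $D$ and put $k=\lceil N^{1/D}\rceil$. Pad the sequence with identities to length $k^D=O(N)$. For $0\le j\le D$, divide time into consecutive *level-$j$ blocks* of length $k^j$. We maintain two caches.

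*Products.* When a block of positive level ends, multiply the cached forms of its $k$ children by Lemma 3. Round the result to multiples of $2^{-\beta}$ and cache it. A level-$j$ form has $r_j=\operatorname{poly}(B)(k\Delta)^j=\tilde O(k^j)$ columns.

*Vectors.* Each block holds its own vectors $v_t$, brought current to the time at which the block starts. The top block holds the original vectors. When any other block starts, it takes its vectors from its parent. It then applies to them, in order, the transposed cached products of its earlier siblings, and rounds the result. A level-$j$ block has at most $k^j\le r_j$ vectors, so Lemma 2 applies.

Level $0$ supplies the reported vectors. Applying the top form to the identity gives the final product.

For the error analysis, suppose that the $k$ children of a block have errors at most $e\le1/k$. By admissibility, their product has error $O((1+e)^k-1)=O(ke)$. By Lemma 3, the height grows by a constant factor. All heights are thus $2^{O(B)}$, and rounding a form changes its matrix by at most $2^{O(B)-\beta}$. Over $D$ levels, errors grow by a factor $O(k)^D=O(N)$. Each vector passes through at most $Dk$ cached products, and every consecutive product of these has norm $O(1)$. Hence $\beta=O(B)$ suffices.

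A level-$j$ block costs $k^c\,\tilde O(Nk^{j(\omega-1)})$, where $c$ is independent of $D$. There are $k^{D-j}$ such blocks. Since $\omega\ge2$, the total is $\tilde O(N^{\omega+c/D})$. Take $D\ge c/\gamma$. ∎

### 5.3 Sparse Rows

A *table* is a matrix $S\in\mathbb R^{d\times N}$, initially zero. In round $t$ it must report $S^\top x_t$. It then receives $M_t$ and $z_t$, which may depend on all reports so far, and undergoes
$$S\gets SM_t+x_tz_t^\top.\tag{2}$$

**Theorem 1.** *Suppose that the $M_t$ are admissible, and that the $x_t$ have $p$ nonzero entries on average and are known $N$ rounds ahead. Then $T\ge N$ rounds, followed by a listing of the nonzero rows of $S$, can be performed with all outputs accurate to $\xi$ in time*
$$\tilde O\big(T\,(1+\min(p,d/N))\,N^{\omega-1+\gamma}\big).$$

*Proof.* Divide the rounds into *epochs* of length $N$. Consider one epoch and number its rounds from $1$. Let $X=[x_1\cdots x_N]$ have $s$ nonzero rows, and let $S_0$ be the table at the start of the epoch.

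Fix a power of two $\nu=2^{O(B)}$ that exceeds every possible $N\|z_t\|$. Update (2) multiplies $[S,\ \nu X]$ on the right by
$$\hat M_t=\begin{pmatrix}M_t&0\\ e_tz_t^\top/\nu&I\end{pmatrix}.$$
These matrices are admissible on the tree that joins two copies of the given tree at a new root. Apply Lemma 4 to them, with $v_t=(S_0^\top x_t,\ \nu X^\top x_t)$. This answers the queries of the epoch. It also yields $N\times N$ matrices $Z,Z'$ such that the table at the end of the epoch is $S_0Z+XZ'$.

Between epochs we use the logarithmic method of Bentley and Saxe (1980). The table is stored as a sum $\sum_iE_iZ_i$ of $O(\log T)$ *buckets*. Each $Z_i$ is $N\times N$, and the nonzero rows of $E_i\in\mathbb R^{d\times N}$ are kept in a search tree. We close an epoch as follows.

1. Replace each $Z_i$ by $Z_iZ$.
2. Add the bucket $(XZ',I)$ at level $0$.
3. While two buckets $i,j$ have the same level, replace them by $(E_iZ_i+E_jZ_j,\ I)$ at the next level.

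The products $S_0^\top X=\sum_iZ_i^\top(E_i^\top X)$, $X^\top X$ and $XZ'$ involve only the $s$ nonzero rows of $X$. Apart from merges, an epoch therefore costs
$$\tilde O(N^{\omega+\gamma}+sN^{\omega-1}).\tag{3}$$
A merge involving $n$ rows costs $\tilde O(N^\omega+nN^{\omega-1})$. There are fewer merges than epochs, and the rows contributed by an epoch take part in $O(\log T)$ merges. So the merges and the final listing are absorbed by (3). The values of $s$ sum to at most $\min(pT,\,d\lceil T/N\rceil)$, which gives the time bound.

Round all results to multiples of $2^{-\beta}$, and run Lemma 4 to that accuracy. By admissibility, the $Z_i$ have norm $O(1)$ and the $E_i$ have norm $2^{O(B)}$. Each epoch adds an error $2^{O(B)-\beta}$ to the represented matrix. Earlier errors are multiplied by products of consecutive $M_t$, which have norm $O(1)$. Again $\beta=O(B)$ suffices. ∎

We will use two further properties of this construction. A table with at most $N$ rows can be given any initial value in one epoch, using coordinate vectors $x_t$ and $M_t=I$. Also, the buckets do not change until an epoch is closed, so an unclosed epoch can be discarded and rerun at cost (3).

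## 6 Lazy Updates for Forward Backward Splitting

### 6.1 One Change of Basis

On $\{1,\dots,m\}$ we use the tree that repeatedly splits an interval into two nearly equal intervals. This tree does not depend on the eigenvalues. Any change of the spectrum that keeps it sorted is therefore compatible with it.

**Lemma 5.** *Let $\lambda,z\in\mathbb R^m$ have $B$-bit entries, with $\lambda$ sorted. In time $\tilde O(m)$ we can compute a sorted $\mu$ and an $O(B^2)$-form $\tilde Q$, both with $O(B)$-bit entries, such that some orthogonal $Q$ satisfies*
$$\|\tilde Q-Q\|\le\xi,\qquad\big\|Q\operatorname{diag}(\mu)Q^\top-(\operatorname{diag}(\lambda)\pm zz^\top)\big\|\le\xi.$$

*Proof.* We treat the plus sign. The minus sign is its mirror image.

*Separation.* Put $\delta=2^{-5B}$. Add $i\delta$ to $\lambda_i$, and replace each zero entry of $z$ by $\delta$. This changes the matrix by at most $\xi/2$. Now the $\lambda_i$ are at least $\delta$ apart, and $|z_i|\ge\delta$.

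By Bunch et al. (1978), the eigenvalues $\mu_j$ are the roots of
$$f(y)=1+\sum_i\frac{z_i^2}{\lambda_i-y}.$$
They satisfy $\lambda_j<\mu_j<\lambda_{j+1}$, where we put $\lambda_{m+1}=\lambda_m+\|z\|^2+1\ge\mu_m+1$. The orthogonal matrix of eigenvectors is
$$Q_{ij}=\frac{z_i}{(\lambda_i-\mu_j)\sqrt{f'(\mu_j)}}.\tag{4}$$

If $\mu_j$ is within $\delta/2$ of a pole $\lambda_i$, it is at least $\delta/2$ from all other poles. Then $f(\mu_j)=0$ gives $z_i^2/|\lambda_i-\mu_j|\le1+2\|z\|^2/\delta$. Hence $\mu_j\in[\lambda_j+\delta',\ \lambda_{j+1}-\delta']$ for a known $\delta'=2^{-O(B)}$. On the larger interval
$$\Omega_j=[\lambda_j+\delta'/2,\ \lambda_{j+1}-\delta'/2],$$
the quantities $f'$, $1/f'$ and $|f''|$ are all at most $2^{O(B)}$.

*Cauchy matrices.* Take any points $y_j\in\Omega_j$, and consider the matrix with entries $1/(\lambda_i-y_j)$. For sibling intervals $I<J$, put $c=\lambda_{\min J}-\delta'/4$. All points $\lambda_i,y_i$ indexed by $I$ lie at least $\delta'/4$ below $c$, and all those indexed by $J$ lie at least $\delta'/4$ above it.

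Up to a common sign, each of the two off-diagonal blocks thus has entries $1/(u_i+v_j)$, where $u_i=|\lambda_i-c|$ and $v_j=|y_j-c|$ lie in $[\delta'/4,\,2^{O(B)}]$. If $a$ is the power of two with $u\in(a/2,a]$, then
$$\frac1{u+v}=\sum_{n\ge0}\Big(1-\frac ua\Big)^n\frac{a^n}{(a+v)^{n+1}},$$
and the $n$th term is at most $2^{-n}/a$. There are $O(B)$ values of $a$, and $O(B)$ terms give any accuracy $2^{-O(B)}$. Each pair $(a,n)$ contributes one outer product, supported on the rows with $u_i\in(a/2,a]$. Computing the diagonal directly, we obtain an $O(B^2)$-form in time $\tilde O(m)$. By Lemma 2, we can evaluate all the $f(y_j)$ to any accuracy $2^{-O(B)}$ in time $\tilde O(m)$.

*Roots and vectors.* Run $O(B)$ rounds of bisection on the $m$ intervals $[\lambda_j+\delta',\lambda_{j+1}-\delta']$ simultaneously. An evaluation error $e$ can give the wrong sign only within $2^{O(B)}e$ of the root, so each root stays within that distance of its current interval. This finds all the $\mu_j$ to any accuracy $2^{-O(B)}$. Difference quotients give all the $f'(\mu_j)$ to any such accuracy.

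Expression (4) is $2^{O(B)}$-Lipschitz in $\mu_j\in\Omega_j$. So scaling the rows and columns of the Cauchy form at the computed roots gives $\tilde Q$. ∎

### 6.2 Simple Losses with Any Learning Rate

**Theorem 2.** *For every spectral regularizer, all simple losses, and all learning rates with $\theta_t\le2$, a deterministic algorithm computes every score of iteration (1), and the nonzero rows of $W_T$, to within $\varepsilon$ in time*
$$\tilde O(T\,\bar p\,m^{\omega-1+\gamma}).$$

*Proof.* Run Algorithm 1 with $S$ and $F$ held in tables. The table $F$ uses $q$ rounds per example, one for each column of $Y_t$. All explicit vectors are rounded to $B$ bits.

For line 3, put $u_\pm=\frac12h+\frac14\|x_t\|^2g\pm g$. The matrix to be factored equals $\operatorname{diag}(\lambda)+u_+u_+^\top-u_-u_-^\top$. Apply Lemma 5 to $u_+$, rotate $u_-$ by Lemma 2, and apply Lemma 5 again. Multiplying the two forms by Lemma 3 gives a form $\tilde Q=Q+O_*(\xi)$, with $Q$ exactly orthogonal.

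In line 4, sort the computed approximation to $\pi$ and clip the entries of $C$ to $[0,1]$. Lemma 1 shows that $C\sigma=\operatorname{prox}_{\eta_t\rho}(\sigma)+O_*(\xi)$. The new $\lambda$ is sorted, as the next call to Lemma 5 requires.

In line 5, submit $M=\tilde QC$ and $z=M^\top g$ to $S$, and submit $M=\tilde Q$ and $z=0$ to $F$. Both sequences are admissible, so Theorem 1 gives the running time.

It remains to bound the error. Let $S$ denote the exact content of its table, as defined by (2) and the submitted data. Let $V$ be the product of the orthogonal matrices $Q$ so far, so that $F=V+O_*(\xi)$. Define
$$\hat W=SV^\top,\qquad e=\|S^\top S-\operatorname{diag}(\lambda)\|_F.$$
Nonexpansiveness gives $\|W_t\|_F\le\sum_s\eta_s\|\nabla L_s(0)\|_F=O_*(1)$. Assume inductively that $e\le1$ and that $\hat W$ is within $1$ of the true iterate. Then all vectors in the next iteration are $O_*(1)$, uniformly in $t$.

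*The Gram error grows additively.* Put $S'=(S+x_tg^\top)Q$ and $\Sigma=\operatorname{diag}(\sigma)$. Since $h=S^\top x_t+O_*(\xi)$,
$$\|S'^\top S'-\operatorname{diag}(\mu)\|_F\le e+O_*(\xi).$$
Replacing $\mu$ by $[\mu]_+$ is a projection onto the positive semidefinite cone, which contains $S'^\top S'$. It cannot increase this distance, so
$$\|S'^\top S'-\Sigma^2\|_F\le e+O_*(\xi).\tag{5}$$
The new table is $S'C+O_*(\xi)$, and the new $\operatorname{diag}(\lambda)$ is $C\Sigma^2C+O_*(\xi)$. As $\|C\|\le1$, the new Gram error is at most $e+O_*(\xi)$. Summing over $T\le2^b$ steps gives $e=O_*(\xi)$ throughout.

*Each step is accurate.* Take a polar decomposition $S'=U(S'^\top S')^{1/2}$, where $U$ has orthonormal columns. Positive semidefinite matrices satisfy $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}$ (Bhatia, 1997, Theorem X.1.1). Thus (5) gives $S'=U\Sigma+O_*(\sqrt\xi)$. By Lemma 1 and nonexpansiveness,
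$$S'C=\operatorname{prox}_{\eta_tR}(U\Sigma)+O_*(\sqrt\xi)=\operatorname{prox}_{\eta_tR}(S')+O_*(\sqrt\xi).$$
Lines 1 and 2 give
$$S'(VQ)^\top=\hat W-\eta_t\nabla L_t(\hat W)+O_*(\xi).$$
The proximal map commutes with right multiplication by an orthogonal matrix. Hence the new $\hat W$ is within $O_*(\sqrt\xi)$ of step (1) applied to the old $\hat W$.

Since (1) is nonexpansive, these errors add, and $\hat W_t=W_t+O_*(\sqrt\xi)$ for all $t$. For large $c_0$ this closes the induction, and the scores and the final product $SF^\top$ are accurate to $\varepsilon$. ∎

For dense data the cost per example is $\tilde O(d\,m^{\omega-2+\gamma})$, which is asymptotically less than the number of parameters.

### 6.3 General Losses with Decreasing Learning Rate

The full softmax loss and the multilabel logistic loss are not simple. Their gradients require the prediction $W^\top x_t$ in the original coordinates, and converting it immediately would cost $m^2$. We instead guess a batch of gradients and correct the guesses by Picard iteration. Let $\Theta=\sum_t\theta_t$.

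**Theorem 3.** *For every spectral regularizer and all smooth convex losses with $\theta_t\le2$, a deterministic algorithm computes all predictions $W_{t-1}^\top x_t$, and the nonzero rows of $W_T$, to within $\varepsilon$ in time*
$$\tilde O\big((T+m\Theta)\,\bar p\,m^{\omega-1+\gamma}\big).$$

This matches Theorem 2 if $\theta_t=O(1/t)$. It also matches if $\theta_t=O(1/\sqrt t)$ and $T\ge m^2$.

*Proof.* Greedily divide the examples into *phases* of length at most $m$, such that the $\theta_t$ in a phase, excluding the first, sum to at most $1/2$. There are at most $T/m+2\Theta+1$ phases. Pad each phase with idle rounds so that it fills one epoch.

Fix a phase that starts from $\hat W$. Given guesses $y_t\in\mathbb R^m$, a *pass* runs Algorithm 1 through the phase with the linear losses $h\mapsto y_t^\top h$, which are simple.

To recover the predictions of a pass, use an additional $m\times m$ table $P$, initially zero. At the $j$th example perform $P\gets(P+e_jh^\top)\tilde Q$. At the end of the pass, row $j$ of $PF^\top$ is the $j$th prediction in the original coordinates, up to $O_*(\xi)$. Evaluating $\nabla\ell_t$ at these predictions gives new guesses $y'_t$.

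Let $y_t^*$ be the values of $\nabla\ell_t$ along the exact iteration (1) started at $\hat W$. Define
$$|y|=\sum_t\eta_t\|x_t\|\,\|y_t\|.$$
An exact pass with guesses $y^*$ reproduces (1). Because the proximal maps are nonexpansive, an exact pass with guesses $y$ stays within $|y-y^*|$ of it. The proof of Theorem 2 shows that the computed pass adds an error $O_*(\sqrt\xi)$. The first prediction does not depend on $y$, so
$$|y'-y^*|\le\sum_{t\text{ not first}}\theta_t\,|y-y^*|+O_*(\sqrt\xi)\le\tfrac12|y-y^*|+O_*(\sqrt\xi).$$

Start from $y=0$. All iterates and guesses then remain $O_*(1)$, and after $B$ passes $|y-y^*|=O_*(\sqrt\xi)$. Keep the next pass and close its epoch, having discarded the earlier passes.

The Gram error accumulates only over kept passes, exactly as before. The errors of different phases add, by nonexpansiveness of (1). Summing (3) over all passes gives the time bound. ∎

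## 7 Lazy Updates for Matrix Preconditioners

The following methods apply a matrix function at every step. We write $\Gamma$ for the gradient of the current loss. The constants satisfy $\delta\ge2^{-b}$ and $\beta_1,\beta_2\in[0,1]$. Variables without a stated initial value start at zero.

**(a) Full-matrix AdaGrad** (Duchi et al., 2011). The loss is $\varphi_t(y_t^\top w)$, with $w\in\mathbb R^m$. Starting from $A=\delta I$,
$$A\gets A+\Gamma\Gamma^\top,\qquad w\gets w-\eta_tA^{-1/2}\Gamma.$$

**(b) Matrix multiplicative weights** (Tsuda et al., 2005). The loss is $\varphi_t(y_t^\top Wy_t)$, where $W=e^A/\operatorname{tr}e^A$ is $m\times m$. The update is $A\gets A-\eta_t\Gamma$.

**(c) Shampoo** (Gupta et al., 2018). The loss is $\varphi_t(x_t^\top Wy_t)$, with $W\in\mathbb R^{m\times m}$. Starting from $A=A'=\delta I$,
$$A\gets A+\Gamma\Gamma^\top,\qquad A'\gets A'+\Gamma^\top\Gamma,\qquad W\gets W-\eta_tA^{-1/4}\Gamma A'^{-1/4}.$$

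**(d) Muon** (Jordan et al., 2024), with orthogonalization regularized by $\delta$. The loss is simple, with $W\in\mathbb R^{d\times m}$, and
$$P\gets\beta_1P+\Gamma,\qquad W\gets\beta_2W-\eta_tP(\delta I+P^\top P)^{-1/2}.$$

These recurrences need not be nonexpansive, so we give the guarantee that a dense finite-precision implementation gives. An algorithm *executes* a recurrence to accuracy $\varepsilon$ if there is a sequence of states, beginning at the initial state, each within $\varepsilon$ of the exact update of its predecessor. The algorithm must report the scores (the arguments of $\varphi_t$) and the final state of this sequence to within $\varepsilon$.

**Theorem 4.** *Methods (a), (b) and (c) can be executed deterministically to accuracy $\varepsilon$, on dense examples, in time $\tilde O(Tm^{\omega-1+\gamma})$. Method (d) can be executed in time $\tilde O(T\bar p\,m^{\omega-1+\gamma})$.*

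*Proof.* In (a), (c) and (d) the preconditioned direction has operator norm at most one, and in (b) we have $\|W\|\le1$. All states are therefore $O_*(1)$.

A Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in $\|\cdot\|_F$ (Bhatia, 1997). Below, the matrices raised to negative powers accumulate only $O_*(\xi)$ of rounding error, so they stay above $\delta I/2$. These powers are thus $O_*(1)$-Lipschitz, and each step described has error $O_*(\xi)$.

*(a) and (b).* Represent $A$ as $V\operatorname{diag}(\lambda)V^\top$, with a table $F=V+O_*(\xi)$ as in Theorem 2. The query $F^\top y_t$ expresses the example in the eigenbasis, and Lemma 5 performs the rank-one update of $A$.

In (b), the score is $\sum_ie^{\lambda_i}(F^\top y_t)_i^2/\sum_ie^{\lambda_i}$. In (a), store $\tilde w=V^\top w$ explicitly, so that the score is $\tilde w^\top F^\top y_t$. If $g$ is the gradient in the old eigenbasis, the update is
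$$\tilde w\gets\tilde Q^\top\tilde w-\eta_t\operatorname{diag}(\mu)^{-1/2}\tilde Q^\top g,$$
which takes time $\tilde O(m)$ by Lemma 2.

*(c).* Both $A$ and $A'$ receive rank-one updates, along $x_t$ and $y_t$ respectively. Work in phases of $m$ examples. Step $j$ of a phase adds a matrix $u_j{u'_j}^\top$ to $W$. As in (a), we obtain the coordinates $z_j$ of $u_j$ in the new eigenbasis of $A$.

Keep a table $[F,\ U/\nu]$, where $U$ collects the columns $u_j$ and $\nu=O_*(1)$ is a sufficiently large power of two. Step $j$ multiplies this table by
$$\begin{pmatrix}\tilde Q&\tilde Qz_je_j^\top/\nu\\0&I\end{pmatrix}.$$
These matrices are admissible on two joined copies of the tree. A query with $x_t$ returns $F^\top x_t$ and $U^\top x_t/\nu$. Keep a second such table for $A'$ and $U'$. The score is
$$x_t^\top W_{\rm old}\,y_t+(U^\top x_t)^\top(U'^\top y_t),$$
where $W_{\rm old}$ is the model at the start of the phase. One matrix product gives the first term for the entire phase. At the end of the phase, list both tables, add $UU'^\top$ to $W_{\rm old}$, and reload the tables with $U=U'=0$. A phase costs $\tilde O(m^{\omega+\gamma})$.

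*(d).* Keep $F$ and a table $[S_P,S_W]=[PV,\ WV/\nu]$, with $S_P^\top S_P$ close to $\operatorname{diag}(\lambda)$. Queries give $h=S_P^\top x_t$, the score, and the vector $g$ for which $\Gamma V=x_tg^\top$.

Run line 3 of Algorithm 1 with $\beta_1^2\lambda$ and $\beta_1h$ in place of $\lambda$ and $h$. Set $\lambda\gets[\mu]_+$ and $D=(\delta I+\operatorname{diag}\lambda)^{-1/2}$. Then perform $F\gets F\tilde Q$ and
$$[S_P,S_W]\gets[\beta_1S_P+x_tg^\top,\ S_W]\begin{pmatrix}\tilde Q&-\eta_t\tilde QD/\nu\\0&\beta_2\tilde Q\end{pmatrix}.$$
This has the shape (2). Use the tree in which leaf $i$ is split into leaves $i$ and $m+i$. If $\tilde Q$ has an $r$-form, the displayed matrix has a $3r$-form on this tree. The sequence is admissible once $\nu\ge T\max_t\eta_t/\sqrt\delta$. The Gram error grows additively, as in Theorem 2, so it remains $O_*(\xi)$.

In all four cases Theorem 1 gives the running time. ∎

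## 8 Optimality

Without regularization, an example with one nonzero feature costs $\tilde O(m)$. The next theorem shows that the nuclear norm forces our exponent even for such examples.

**Theorem 5.** *Suppose that, for the nuclear norm, linear losses and $p=1$, the matrix $W_T$ can be computed to within $\varepsilon$ in time $\tilde O(Tm^a)$ for all $T\ge m$, where $a\ge1$. Then two $n\times n$ matrices of $\beta$-bit integers can be multiplied in time $n^{a+1}\operatorname{poly}(\beta+\log n)$.*

*Proof.* Given matrices $A$ and $A'$, put $H=[A^\top,\ A']$. The upper right block of $H^\top H$ is $AA'$. Let $m=2n$, $d=3n$, and
$$W^*=\begin{pmatrix}I_m\\ \delta H\end{pmatrix}.$$
For $t\le d$, take $x_t=e_t$, a learning rate $\eta$, and the linear loss whose gradient step adds row $t$ of $W^*$ to row $t$ of the model. Each proximal step moves the model by at most $\eta\sqrt m$, so $\|W_d-W^*\|_F\le d\eta\sqrt m$.

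Take one more step, with zero loss and learning rate $1/2$. All singular values of $W^*$ are at least one. Its proximal image is therefore $W^*-\frac12W^*(W^{*\top}W^*)^{-1/2}$, whose upper block is
$$I-\tfrac12(I+\delta^2H^\top H)^{-1/2}=\tfrac12I+\tfrac{\delta^2}4H^\top H+O(\delta^4\|H\|^4).$$
Choose $\delta$, and then $\eta$ and $\varepsilon$, so that the remainder term, $d\eta\sqrt m$ and $\varepsilon$ are each below $\delta^2/32$. This requires only $b=O(\beta+\log n)$. The output then determines each entry of $H^\top H$ to within $3/8$, and rounding recovers $AA'$. ∎

By Theorems 2 and 5, the infimum of the achievable exponents $a$ is exactly the exponent of integer matrix multiplication minus one. No conjecture is involved.

Reading ahead also appears necessary, at least for dense examples. With $R=0$, one can load any $m\times m$ matrix in $m$ steps and then request scores $x_t^\top Wy_t$. Doing this online in time $m^{2-\Omega(1)}$ per example would refute the online matrix-vector conjecture of Henzinger et al. (2015).

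## 9 Discussion

Lazy regularization does not require a separable penalty. For spectral penalties it is enough that the proximal map shrinks singular values and keeps them in order. As a result, regularizing or preconditioning after every example has essentially the same asymptotic cost as doing so once per dense batch of $m$ examples.

These results are theoretical, and we report no experiments. The polylogarithmic factors are large, and subquadratic time requires fast matrix multiplication. With classical multiplication the cost is $\tilde O(\bar p\,m^{2+\gamma})$ per example, which for sparse data still avoids the nominal dimension.

Three questions remain open. Theorem 5 uses $p=1$ and $T=\Theta(m)$, so it does not exclude a better dependence on $p$ or better amortized bounds for much longer runs. Theorem 3 gives no gain for the full softmax loss when the learning rate stays large. Finally, a penalty that adds an entrywise $\ell_1$ term to a spectral term has no single convenient basis, and would require a new idea.

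## References

- J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou. More asymmetry yields faster matrix multiplication. *SODA*, 2025.
- H. Avron, S. Kale, S. Kasiviswanathan, V. Sindhwani. Efficient and practical stochastic subgradient descent for nuclear norm regularization. *ICML*, 2012.
- H. Bauschke, P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.
- J. Bentley, J. Saxe. Decomposable searching problems I. *J. Algorithms*, 1980.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- M. Brand. Fast low-rank modifications of the thin singular value decomposition. *Linear Algebra Appl.*, 2006.
- J. van den Brand, A. Karczmarz, A. Patel. Dynamic distances without matrix inverse. arXiv:2610.28573, 2026.
- J. van den Brand, D. Nanongkai, T. Saranurak. Dynamic matrix inverse: improved algorithms and matching conditional lower bounds. *FOCS*, 2019.
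- J. Bunch, C. Nielsen, D. Sorensen. Rank-one modification of the symmetric eigenproblem. *Numer. Math.*, 1978.
- B. Carpenter. Lazy sparse stochastic gradient descent for regularized multinomial logistic regression. Technical report, 2008.
- J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- J. Duchi, Y. Singer. Efficient online and batch learning using forward backward splitting. *JMLR*, 2009.
- D. Garber. On the convergence of stochastic gradient descent with low-rank projections for convex low-rank matrix problems. *COLT*, 2020.
- M. Gu, S. Eisenstat. A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem. *SIAM J. Matrix Anal. Appl.*, 1995.
- V. Gupta, T. Koren, Y. Singer. Shampoo: preconditioned stochastic tensor optimization. *ICML*, 2018.
- W. Hackbusch. A sparse matrix arithmetic based on H-matrices, Part I. *Computing*, 1999.
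- M. Henzinger, S. Krinninger, D. Nanongkai, T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. *STOC*, 2015.
- K. Jordan et al. Muon: an optimizer for hidden layers in neural networks. Online note, 2024.
- J. Langford, L. Li, T. Zhang. Sparse online learning via truncated gradient. *JMLR*, 2009.
- A. Lewis. The convex analysis of unitarily invariant matrix functions. *J. Convex Anal.*, 1995.
- S. Li, X. Liao, J. Liu, H. Jiang. New fast divide-and-conquer algorithms for the symmetric tridiagonal eigenvalue problem. arXiv:1510.04591, 2015.
- Z. Lipton, C. Elkan. Efficient elastic net regularization for sparse linear models. arXiv, 2015.
- OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
- C. Pernet. Computing with quasiseparable matrices. *ISSAC*, 2016.
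- P. Sankowski, M. Mucha. Fast dynamic transitive closure with lookahead. *Algorithmica*, 2010.
- A. Sobczyk. Deterministic complexity analysis of Hermitian eigenproblems. arXiv:2410.21550, 2024.
- K. Tsuda, G. Rätsch, M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 2005.
- P. Vincent, A. de Brébisson, X. Bouthillier. Efficient exact gradient update for training deep networks with very large sparse targets. *NIPS*, 2015.
- J. Vogel, J. Xia, S. Cauley, V. Balakrishnan. Superfast divide-and-conquer method and perturbation analysis for structured eigenvalue solutions. *SIAM J. Sci. Comput.*, 2016.
- S. Yang, Y. Wan, Y. Wang, L. Zhang. Efficient preconditioned optimization methods with frequent directions. arXiv:2610.16792, 2026.
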